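\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\byx}{\mathbf{b}_{yx}}
\newcommand{\bex}{\mathbf{b}_{ex}}
\newcommand{\hb}{\widehat{\mathbf{b}}_{ex}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\sector}{\mathcal{A}}
\newcommand{\outarc}{\overline{\mathcal{A}}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Strict Group Fairness\\ with Uncertain Sensitive Attributes}
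\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that looks fair on noisy or incomplete sensitive attributes can be unfair on the true ones. For Gaussian data, Shah et al.\ showed how to prevent this. Fair learning is a quadratically constrained quadratic program (QCQP), and three explicit constraints enforce the infinitely many constraints that the uncertainty creates. Their proof passes through a semidefinite program, and then determines and compares feasible regions in two parameter regimes. We give a self-contained proof of the same theorems without these steps. The reduction to the QCQP is one covariance computation. The three-constraint theorem is the first-derivative test on a circular arc, followed by one comparison of cosines.
\end{abstract}

\section{Introduction}
Group fairness limits the statistical dependence between a prediction and a sensitive attribute. When the attribute is recorded with noise, or only for a few individuals, this dependence is known only up to an uncertainty set. A learner who must meet a fairness target $\varepsilon$ then faces the problem
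\begin{equation}\label{eq:intro}
\min\ \text{Prediction Loss}\quad\text{s.t.}\quad
\max_{\text{uncertainty set}}\ \text{Fairness Loss}\le\varepsilon .
\end{equation}
\citet{shah2023} analyze \eqref{eq:intro} for Gaussian data in three theorems. Their Theorem~1 turns fair learning into a quadratically constrained quadratic program (QCQP). Their Theorem~2 reduces the uncertainty set from an annular sector to its outer arc. Their Theorem~3 replaces the arc by three points. We regard this last statement as the main theorem, since it delivers a finite program with a strict fairness guarantee.

Its original proof asks which predictors satisfy the constraints. The answer is an intersection of infinitely many planar regions, and its shape depends on $\varepsilon$. We instead fix a predictor and ask which constraint is the worst for it. The worst point of the arc is either an endpoint or parallel to the predictor's coefficient vector. Two of the three constraints handle the endpoints, and the remaining one handles the parallel case.

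\subsection{Contributions}
We reprove all three theorems, keeping their original numbers and quoting no auxiliary result.
\begin{enumerate}
\item We prove the three-constraint theorem (Theorem~\ref{thm:three}) in one paragraph. The proof describes no feasible region, uses no figure, and is the same for every $\varepsilon$.
\item We prove the reduction to the QCQP (Theorem~\ref{thm:qcqp}) from the definitions, without the information bottleneck or a semidefinite program.
\item We deduce the strict fairness guarantee in every dimension and recover the \emph{free fairness} regime of \citet{shah2023}. We also bound the cost of using three constraints in place of the arc.
\end{enumerate}

\section{Related Work}
\noindent\textbf{Fairness with uncertain sensitive attributes.}
\citet{lamy2019} study fair classification with noisy group labels, and \citet{wang2020} use robust optimization to obtain guarantees for the true groups. The Gaussian formulation, the annular sector, and the three points used below are all due to \citet{shah2023}. A conference version is \citet{shah2024}; our numbering refers to the arXiv version.

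\medskip
\noindent\textbf{Worst cases over arcs and sectors.}
These sets also arise outside fairness, where two approaches are common.

\medskip
\noindent\emph{A. Enclosing the set.}
In array processing, annular sectors are enclosed in discs \citep{yang2019} or polygons \citep{arnestad2023}. In geometric design, it is classical that an arc shorter than a semicircle lies in the triangle bounded by its chord and its two end tangents \citep[Chapter~7]{piegl1997}. The vertices of that triangle are the three points of Theorem~\ref{thm:three}. One could therefore prove the theorem by identifying the triangle, placing the arc on the correct side of each edge, and invoking convexity. We do not use this enclosure. Of its three inequalities, our proof needs only the one for the chord.

\medskip
\noindent\emph{B. Locating the worst point.}
Checking endpoints and critical points is elementary calculus, and we claim no novelty for the technique. For annular sectors, \citet[Section~IV]{arnestad2023} observe that worst-case amplitudes are extreme, while a worst-case phase can be interior when the relevant direction lies within the opening angle.

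\medskip
\noindent The closest work is the original proof, which is the only one we know in the literature. For Theorem~\ref{thm:qcqp}, \citet{shah2023} obtain an information bottleneck problem from \citet[Lemma~68]{huang2019}, convert it to a semidefinite program by \citet[Theorem~1]{bu2021}, and use a rank-one factorization. For Theorem~\ref{thm:three}, they use the region cut out by one constraint (proof of their Lemma~1) and the intersection of these regions along the arc, which has two possible shapes (proof of their Lemma~2). They then compare its boundary with that of the three-constraint region, with the help of figures. None of these steps is needed below.

\section{Problem Formulation}
Let $\bx\in\Reals^d$ be the features, $y\in\Reals$ the target, and $e\in\Reals$ the sensitive attribute. The learner forms a scalar representation $u$ from $\bx$, possibly using independent randomness, and predicts $\E[y\mid u]$. Thus $u$ is conditionally independent of $(y,e)$ given $\bx$. We fix a fairness target $\varepsilon\ge0$ and write $\ball(\mathbf{c},r)$ for the closed Euclidean ball with center $\mathbf{c}$ and radius $r$.

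\subsection{Gaussian setting}
We take $(\bx,y,e,u)$ to be jointly Gaussian with mean zero. The covariance $\Sigma_{xx}$ of $\bx$ is invertible, and the standard deviations $\sigma_y,\sigma_e,\sigma_u$ are positive. The next two notions are from \citet{huang2019}.

\begin{definition}[$\Dbar$-divergence]\label{def:div}
For $p=\mathcal{N}(0,\Sigma_p)$ and $q=\mathcal{N}(0,\Sigma_q)$, let
\[
\Dbar(p\,\|\,q)\triangleq\tfrac12\big\|\Sigma_q^{-1/2}(\Sigma_p-\Sigma_q)\Sigma_q^{-1/2}\big\|_{\mathrm F}^2 .
\]
\end{definition}

\begin{definition}[Canonical correlation vector]\label{def:ccv}
For $w\in\{y,e,u\}$, let $\bb_{wx}\triangleq\sigma_w^{-1}\Sigma_{xx}^{-1/2}\,\E[w\bx]$.
\end{definition}

\noindent Gaussian fair learning is the problem
\begin{equation}\label{eq:gauss}
\min_u\ \E\big[(y-\E[y\mid u])^2\big]\quad\text{s.t.}\quad \Dbar(p_{e,u}\,\|\,p_ep_u)\le\varepsilon .
\end{equation}
The first theorem says that this problem depends on $u$ only through $\bb_{ux}$. We prove it in Appendix~\ref{app:qcqp}.

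\begin{theorem}[Reduction to a QCQP; \citealp{shah2023}]\label{thm:qcqp}
As $u$ varies, $\ba=\bb_{ux}$ ranges over exactly $\ball(0,1)$, and
\[
\E\big[(y-\E[y\mid u])^2\big]=\sigma_y^2\big(1-\ip{\ba}{\byx}^2\big),
\qquad
\Dbar(p_{e,u}\,\|\,p_ep_u)=\ip{\ba}{\bex}^2 .
\]
Hence \eqref{eq:gauss} is equivalent to
\begin{equation}\label{eq:qcqp}
\max_{\ba\in\ball(0,1)}\ip{\ba}{\byx}^2\quad\text{s.t.}\quad\ip{\ba}{\bex}^2\le\varepsilon .
\end{equation}
\end{theorem}

\subsection{Uncertain sensitive attributes}
The learner knows the law of $(\bx,y)$, and hence $\byx$. In place of $\bex$, the learner has an estimate $\hb$ such that $\|\bex-\hb\|\le\tau$ with probability at least $1-\delta$. Problem~\eqref{eq:intro} becomes the robust QCQP
\begin{equation}\label{eq:ball}
\max_{\ba\in\ball(0,1)}\ip{\ba}{\byx}^2\quad\text{s.t.}\quad\ip{\ba}{\bb}^2\le\varepsilon\ \text{ for all }\bb\in\ball(\hb,\tau).
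\end{equation}

\section{Theoretical Results}
In this section, we pass from \eqref{eq:ball} to a planar program with three constraints. Fix a two-dimensional subspace $V$ containing $\byx$ and $\hb$, and let $P$ be the orthogonal projection onto it.\footnote{If $d=1$, first append an independent standard Gaussian coordinate to $\bx$.} The next statement is the dimension reduction in Propositions~1 and~2 of \citet{shah2023}, the former being the case $\tau=0$. See Appendix~\ref{app:plane} for a proof.

\begin{proposition}[Reduction to a plane]\label{prop:plane}
If $\ba$ is feasible for \eqref{eq:ball}, then so is $P\ba$, with the same objective value. In particular, $V$ contains an optimal solution. For $\ba\in V$, the constraints with $\bb\in V$ imply all the others.
\end{proposition}

Identify $V$ with $\Reals^2$ and write $\bv(\theta)\triangleq(\cos\theta,\sin\theta)$. Given $\hr,\Delta\ge0$, an angle $\hth$, and $\phi\in[0,\pi/2]$, put $R\triangleq\hr+\Delta$ and define an annular sector and its outer arc by
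\[
\sector\triangleq\{r\bv(\theta):|r-\hr|\le\Delta,\ |\theta-\hth|\le\phi\},
\qquad
\outarc\triangleq\{R\bv(\theta):|\theta-\hth|\le\phi\}.
\]
The next two theorems hold for all such parameters. In Section~\ref{sec:conseq}, we choose them so that $\sector$ covers the uncertainty. The first theorem, proved in Appendix~\ref{app:arc}, discards all of the sector except the arc.

\begin{theorem}[Reduction to an arc; \citealp{shah2023}]\label{thm:arc}
The program
\begin{equation}\label{eq:arc}
\max_{\ba\in\ball(0,1)}\ip{\ba}{\byx}^2\quad\text{s.t.}\quad\ip{\ba}{\bb}^2\le\varepsilon\ \text{ for all }\bb\in\outarc
\end{equation}
has the same feasible set as the program with $\sector$ in place of $\outarc$.
\end{theorem}

\noindent We now come to the main theorem, which we prove in Appendix~\ref{app:three}. Define\footnote{At $\phi=\pi/2$, the vector $\bb^{(1)}$ is undefined. Remark~\ref{rem:edge} treats this limiting case.}
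\[
\bb^{(1)}\triangleq\frac{R}{\cos\phi}\,\bv(\hth),\qquad
\bb^{(2)}\triangleq R\bv(\hth+\phi),\qquad
\bb^{(3)}\triangleq R\bv(\hth-\phi).
\]

\begin{theorem}[Three constraints suffice; \citealp{shah2023}]\label{thm:three}
Every $\ba\in\Reals^2$ that is feasible for
\begin{equation}\label{eq:three}
\max_{\ba\in\ball(0,1)}\ip{\ba}{\byx}^2\quad\text{s.t.}\quad\ip{\ba}{\bb^{(i)}}^2\le\varepsilon\ \text{ for }i=1,2,3
\end{equation}
is feasible for \eqref{eq:arc}.
\end{theorem}

\subsection{Strict fairness and its cost}\label{sec:conseq}
Suppose that $\tau<\|\hb\|$. Following \citet{shah2023}, choose
\begin{equation}\label{eq:params}
\hb=\hr\,\bv(\hth),\qquad \Delta=\tau,\qquad \phi=\arcsin(\tau/\hr).
\end{equation}
The assumption on $\tau$ is exactly what makes $\phi$ and $\bb^{(1)}$ well defined. The two corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Strict fairness]\label{cor:strict}
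On the event $\|\bex-\hb\|\le\tau$, and hence with probability at least $1-\delta$, every $\ba\in V$ that is feasible for \eqref{eq:three} is feasible for \eqref{eq:qcqp}. Any representation with $\bb_{ux}=\ba$ then satisfies $\Dbar(p_{e,u}\,\|\,p_ep_u)\le\varepsilon$.
\end{corollary}

\begin{corollary}[Cost of robustness]\label{cor:cost}
Let $\Psi$, $\Psi_\infty$, and $\Psi_3$ be the optimal values of \eqref{eq:qcqp}, \eqref{eq:arc}, and \eqref{eq:three}. On the event $\|\bex-\hb\|\le\tau$, the following hold.
\begin{enumerate}
\item[(a)] $(1-\tau^2/\hr^{\,2})\,\Psi_\infty\le\Psi_3\le\Psi_\infty\le\Psi$.
\item[(b)] Let $\byx\ne0$, and let $\gamma\in[0,\pi/2]$ be the angle between the lines spanned by $\byx$ and $\hb$. If $\gamma\ge\phi$ and $R\cos(\gamma-\phi)\le\sqrt\varepsilon$, then $\Psi_3=\Psi=\|\byx\|^2$.
\end{enumerate}
\end{corollary}

\noindent Part (b) is the free fairness of \citet[Corollary~1]{shah2023}: the guarantee costs no accuracy. It applies, for example, when $\byx\perp\hb$ and $R\sin\phi\le\sqrt\varepsilon$. The appendices of that paper also tabulate the optimizers and study their dependence on the sample size. The theorems above do not need those results, and we do not rederive them.

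\section{Future Work}
Gaussianity enters the argument only in Theorem~\ref{thm:qcqp}. For other distributions with finite second moments, the three constraints still control the correlation between the sensitive attribute and a linear representation with independent additive noise. It would be useful to know when a few constraints also control a stronger measure of dependence. A second question concerns vector-valued sensitive attributes. There $\bex$ is a matrix, and the search for the worst case no longer reduces to a single angle.

\appendix
\bigskip
\noindent{\LARGE\bfseries Appendix}

\section{Proof of Theorem~\ref{thm:qcqp}: Reduction to a QCQP}\label{app:qcqp}
Rescale $y$, $e$, and $u$ to unit variance. This divides the loss by $\sigma_y^2$ and changes neither the divergence nor the vectors $\bb_{wx}$. Put $\bz\triangleq\Sigma_{xx}^{-1/2}\bx\sim\mathcal{N}(0,I)$. Then $\bb_{wx}=\E[w\bz]$, and joint Gaussianity gives $\E[w\mid\bx]=\ip{\bb_{wx}}{\bz}$ for $w\in\{y,e,u\}$. For $w\in\{y,e\}$, we get
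\[
\rho_w\triangleq\E[uw]\stackrel{(a)}{=}\E\big[\ip{\ba}{\bz}\ip{\bb_{wx}}{\bz}\big]=\ip{\ba}{\bb_{wx}},
\]
where $(a)$ uses the conditional independence of $u$ and $w$ given $\bx$.

Since $\E[y\mid u]=\rho_yu$, the loss is $1-\rho_y^2$. The covariance of $p_ep_u$ is the $2\times2$ identity, and that of $p_{e,u}$ differs from it by two off-diagonal entries $\rho_e$. By Definition~\ref{def:div}, the divergence is $\rho_e^2$.

Finally, $\|\ba\|^2=\operatorname{Var}(\E[u\mid\bx])\le1$. Conversely, each $\ba\in\ball(0,1)$ arises from
\[
u=\ip{\ba}{\bz}+\sqrt{1-\|\ba\|^2}\;\xi,
\]
where $\xi\sim\mathcal{N}(0,1)$ is independent of $(\bx,y,e)$. \qed

\begin{remark}
Representations that use no extra randomness correspond to $\|\ba\|=1$. For $d\ge2$, restricting to them does not change the optimal value of \eqref{eq:qcqp}. Indeed, any feasible $\ba$ lies on a chord of the unit ball orthogonal to $\bex$. The whole chord is feasible, and the convex objective is largest at one of its ends.
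\end{remark}

\section{Proof of Proposition~\ref{prop:plane}: Reduction to a plane}\label{app:plane}
As in \citet{shah2023}, we project. Since $P$ is a linear contraction that fixes $\hb$, it maps each of $\ball(0,1)$ and $\ball(\hb,\tau)$ into itself. It also fixes $\byx$. The identity $\ip{P\ba}{\bb}=\ip{\ba}{P\bb}$ now shows that passing from $\ba$ to $P\ba$ preserves feasibility and the objective. For $\ba\in V$, the identity reads $\ip{\ba}{\bb}=\ip{\ba}{P\bb}$, which gives the last claim. \qed

\section{Proof of Theorem~\ref{thm:arc}: Reduction to an arc}\label{app:arc}
This is the radial scaling argument of \citet{shah2023}. We have $\outarc\subseteq\sector$. Conversely, if $r\bv(\theta)\in\sector$, then $|r|\le R$. Hence $\ip{\ba}{r\bv(\theta)}^2\le\ip{\ba}{R\bv(\theta)}^2$, and $R\bv(\theta)\in\outarc$. \qed

\section{Proof of Theorem~\ref{thm:three}: Three constraints suffice}\label{app:three}
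Let $\ba$ be feasible for \eqref{eq:three}, and let $\bb=R\bv(\theta)$ maximize $\ip{\ba}{\bb}^2$ over the compact arc $\outarc$. We must show that $\ip{\ba}{\bb}^2\le\varepsilon$. This is immediate if the maximum is zero or if $\bb$ is one of the endpoints $\bb^{(2)},\bb^{(3)}$. Otherwise, the derivative $2R\ip{\ba}{\bb}\ip{\ba}{\bv'(\theta)}$ vanishes, so $\ba$ is orthogonal to the tangent $\bv'(\theta)$. Thus $\ba=\lambda\bb$ for some $\lambda\in\Reals$, and
\[
|\ip{\ba}{\bb}|=|\lambda|R^2\stackrel{(a)}{\le}|\lambda|R^2\,\frac{\cos(\theta-\hth)}{\cos\phi}=|\ip{\ba}{\bb^{(1)}}|\le\sqrt\varepsilon,
\]
where $(a)$ holds because $|\theta-\hth|\le\phi<\pi/2$. \qed

\begin{remark}\label{rem:edge}
With its denominator cleared, the first constraint is $R^2\ip{\ba}{\bv(\hth)}^2\le\varepsilon\cos^2\phi$. In this form the theorem also holds at $\phi=\pi/2$. A nonzero interior maximum would again give $\ba=\lambda R\bv(\theta)$ with $\lambda R\ne0$ and $|\theta-\hth|<\pi/2$. The left side of the constraint would then be positive, while its right side is zero.
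\end{remark}

\section{Proof of Corollaries~\ref{cor:strict} and~\ref{cor:cost}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:strict}: Strict fairness}
We first check that $V\cap\ball(\hb,\tau)\subseteq\sector$ under \eqref{eq:params}. Write a point of this disc as $\bb=r\bv(\theta)$, with $r=\|\bb\|$ and $|\theta-\hth|\le\pi$. The triangle inequality gives $|r-\hr|\le\tau$. Next, $\ip{\bb}{\hb}\ge\hr(\hr-\tau)>0$, so $|\theta-\hth|<\pi/2$. The distance from $\hb$ to the line spanned by $\bb$ is $\hr\sin|\theta-\hth|$, and it is at most $\|\hb-\bb\|\le\tau$. Hence $|\theta-\hth|\le\phi$, as required.

Now let $\ba\in V$ be feasible for \eqref{eq:three}. Then $\ip{\ba}{\bb}^2\le\varepsilon$ holds on $\outarc$ by Theorem~\ref{thm:three}, on $\sector$ by Theorem~\ref{thm:arc}, and on $\ball(\hb,\tau)$ by Proposition~\ref{prop:plane}. On the stated event, this ball contains $\bex$. Theorem~\ref{thm:qcqp} then gives the bound on the divergence. \qed

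\subsection{Proof of Corollary~\ref{cor:cost}: Cost of robustness}
\paragraph{Part (a).}
The implications in the preceding paragraph give $\Psi_3\le\Psi_\infty\le\Psi$. The points $(\cos\phi)\bb^{(1)}$, $\bb^{(2)}$, and $\bb^{(3)}$ lie on $\outarc$. So if $\ba$ is feasible for \eqref{eq:arc}, then $(\cos\phi)\ba$ is feasible for \eqref{eq:three}. Therefore $\Psi_3\ge\Psi_\infty\cos^2\phi$, and $\cos^2\phi=1-\tau^2/\hr^{\,2}$.

\paragraph{Part (b).}
Take $\ba=\byx/\|\byx\|$. In some order, the three numbers $|\ip{\ba}{\bb^{(i)}}|$ are
\[
R\cos(\gamma-\phi),\qquad R\,|\cos(\gamma+\phi)|,\qquad R\cos\gamma/\cos\phi .
\]
Since $0\le\phi\le\gamma\le\pi/2$, the first is the largest:
\begin{align*}
|\cos(\gamma+\phi)|&\le\cos\gamma\cos\phi+\sin\gamma\sin\phi=\cos(\gamma-\phi),\\
\cos\gamma&=\cos(\gamma-\phi)\cos\phi-\sin(\gamma-\phi)\sin\phi\le\cos(\gamma-\phi)\cos\phi .
\end{align*}
By hypothesis it is at most $\sqrt\varepsilon$, so $\ba$ is feasible for \eqref{eq:three}. Part (a) and the Cauchy--Schwarz inequality now give $\|\byx\|^2\le\Psi_3\le\Psi\le\|\byx\|^2$. \qed

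\end{document}
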